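# One Inequality in the Latent Space: Provably Recovering the Influence Kernel without Spectral Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Wu, Li, Liu, Li and Cucuringu (2022), which states that the kernel matrix of an additive influence model on $d$ entities can be estimated from $n\ge d$ noisy observations. The original analysis combines eigenvalue decay for integral operators, convergence of Gram spectra, a gap-versus-tail lemma, the Davis–Kahan theorem and two perturbation bounds for matrix factors. We replace all of these by **one inequality between real numbers**. The only other tool is the scalar Bernstein inequality. The argument covers every bounded positive semidefinite kernel, and it improves the mean squared error from $\tilde O(d^{-4/19})$ to $\tilde O(d^{-1/3})$.

## 1 Introduction

We consider the problem of learning how strongly $d$ entities, such as stocks or social network accounts, influence one another. In the additive influence model of Wu et al. (2022), one observes $\mathbf Y=\mathbf SK+E$. Here $K$ is a $d\times d$ kernel matrix, $\mathbf S$ holds $n$ rounds of hidden signals, and $E$ is noise.

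Their main result (Proposition 4.1 there) concerns Gaussian, inverse multi-quadratic and inner product kernels, with $n\ge d$ and noise level $O(\sqrt d)$. For $\epsilon=c_0\log^3d/\sqrt d$ and any $\delta$ with $\delta^3=\omega(\epsilon^2)$, it gives an efficiently computable $\hat K$ with

$$\frac1{d^2}\|\hat K-K\|_F^2=O\Big(\frac{\epsilon^2}{\delta^3}+\delta^{4/5}\Big).\tag{1}$$

Since $\mathbf Y^{\mathrm T}\mathbf Y/n$ is close to $K^2$, the task is to extract a square root. This raises two challenges.

**1. Small eigenvalues: instability.** The square root is not Lipschitz near zero, where most of the spectrum lies. The natural remedy is to discard the small eigenvalues.

**2. Truncation: discontinuity.** When eigenvalues cluster around the cutoff, a tiny perturbation can change which eigenvectors are kept.

**Existing technique: cutting at a gap.** Wu et al. truncate at a large spectral gap, so that the retained subspace is stable. They must then show that such a gap exists, that it survives sampling, and that little of the spectrum lies below it.

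**Our approach & contributions.** We never compare subspaces. Keeping or dropping an eigenvalue near a small cutoff costs little either way, and a scalar inequality accounts for this cost.

- We prove (1) by truncating at a fixed threshold. The proof consists of two short lemmas (App. B.2).
- The error is $O((\log d/d)^{1/3})$. The best choice of $\delta$ in (1) gives $\epsilon^{8/19}=\tilde\Theta(d^{-4/19})$.
- As a supplement, we derive (1) for the original gap-based algorithm from the same two lemmas and Taylor's theorem (App. B.3). The main proof does not use this part.

## 2 Related work and comparison

The only earlier proof of (1) that we know is that of Wu et al. (2022), and the idea of taking a truncated square root of the sample covariance is theirs. After a covariance estimate, their proof invokes six results:

- eigenvalue decay for smooth kernel operators (Belkin 2018);
- convergence of Gram spectra (Tang, Sussman and Priebe 2013);
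- a gap-versus-tail lemma (Wu et al. 2020);
- the Davis–Kahan theorem;
- two bounds for matrix factors (Bhojanapalli, Kyrillidis and Sanghavi 2016; Ge, Jin and Zheng 2017).

We use none of them.

*Spectral thresholding.* Chatterjee (2015) showed that singular value thresholding needs only a nuclear norm bound, which for a positive semidefinite matrix is a trace bound. We borrow this observation. In his setting the noisy matrix is observed directly, so no square root arises. Xu (2018) sharpened the rates for smooth kernels by piecewise polynomial approximation, a method going back to Birman and Solomyak that we use in App. B.3.

*Perturbation of matrix functions.* Expanding a Frobenius norm in two eigenbases is the classical way to show that Lipschitz functions of symmetric matrices are Lipschitz in that norm (see Kittaneh 1985 for normal operators). The closest use we know is by Giulini (2016, Proposition 4.1), who avoids eigengaps in PCA by smoothing the cutoff.

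**Remark.** *(i) What is added.* We apply the two-basis expansion to a discontinuous truncated square root, through inequality (6) below. This handles both challenges at once. *(ii) Comparison to general square root bounds.* Powers and Størmer (1970) proved that $\|\sqrt A-\sqrt{A'}\|_F^2$ is at most the nuclear norm of $A-A'$. Applied directly to the sample covariance, this is too weak: noise of level $\sqrt d$ adds about $d^2$ to the trace.

## 3 Problem definition

**Notations.** We write $\|A\|_F$ for the Frobenius norm, $\sigma_k(A)$ for the $k$-th largest singular value, and PSD for symmetric positive semidefinite. "With high probability" (whp) means with probability at least $1-n^{-10}$. The three kernels are:

- Gaussian, $\exp(-\|\mathbf z-\mathbf z'\|^2/\sigma^2)$;
- inverse multi-quadratic (IMQ), $(c^2+\|\mathbf z-\mathbf z'\|^2)^{-\alpha}$ with $c,\alpha>0$;
- inner product, $\langle\mathbf z,\mathbf z'\rangle$.

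**Model assumptions.** For $t\le n$ and $i\le d$, the $(t,i)$ entry of $\mathbf Y$ is

$$\mathbf y_{t,i}=\sum_{j\le d}K_{i,j}\,g(\mathbf x_{t,j})+\xi_{t,i},\qquad K_{i,j}=\kappa(\mathbf z_i,\mathbf z_j).\tag{2}$$

The positions, features and noise are mutually independent and satisfy the following.

- *(A.1)* The positions $\mathbf z_i$ lie in a fixed bounded subset of $\mathbf R^r$. The features $\mathbf x_{t,i}$ are i.i.d. with bounded support.
- *(A.2)* $\mathbb E\,g(\mathbf x_{t,i})=0$ and $\mathbb E\,g(\mathbf x_{t,i})^2=1$.
- *(A.3)* $g$ is Lipschitz.
- *(A.4)* The $\xi_{t,i}$ are i.i.d. $N(0,\sigma_\xi^2)$.

The unit variance in (A.2) is the scale convention that Wu et al. also use (see App. A). Their near-uniformity assumptions are not needed. Implied constants never depend on $n$, $d$, $\delta$ or the threshold $\tau$ below.

## 4 Our algorithm

This section gives the estimator, the intuition and the guarantee. Full proofs are in App. B.

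> **Algorithm 1: Thresholded estimation of $K$**
>
> **Input** $\mathbf Y$ and $\tau>0$; **Output** $\hat K_\tau$
>
> 1. Diagonalize $B=\frac1{nd^2}\mathbf Y^{\mathrm T}\mathbf Y=\sum_{i\le d}b_i^2v_iv_i^{\mathrm T}$, with $b_1\ge\dots\ge b_d\ge0$ and orthonormal $v_i$.
> 2. Return $\hat K_\tau=d\sum_{i:\,b_i\ge\tau}b_iv_iv_i^{\mathrm T}$.

For intuition, suppose that we estimate a number $a\ge0$ from an approximation $b^2$ of $a^2$. We report $b$ if $b\ge\tau$ and $0$ otherwise. The error is at most $|b^2-a^2|/\tau$, unless we report $0$ when $a<2\tau$. In that case the squared error is at most $2\tau a$.

The matrix error turns out to be a weighted sum of such scalar errors, with $a$ ranging over the eigenvalues of $K/d$. These eigenvalues sum to $O(1)$, because the diagonal of $K$ is bounded. The exceptional cases therefore cost $O(\tau)$ in total.

**Proposition 4.1.** *In model (2), let $\kappa$ be a Gaussian, IMQ or inner product kernel, let $n\ge d\ge3$, and let $\sigma_\xi=O(\sqrt d)$. Then whp, for all $\tau>0$,*

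$$\frac1{d^2}\|\hat K_\tau-K\|_F^2=O\Big(\frac{\log d}{d\,\tau^2}+\tau\Big).\tag{3}$$

*In particular, the threshold $\tau_0=(\log d/d)^{1/3}$ gives error $O(\tau_0)$, and $\hat K_{\tau_0}$ satisfies (1) for every $\delta$ with $\delta^3=\omega(\epsilon^2)$.*

Three comments are in order. *(i)* The algorithm takes one matrix product and one eigendecomposition, and it needs no knowledge of $\kappa$, $g$, $\sigma_\xi$ or $\delta$. *(ii)* The proof uses only that $K$ is PSD with bounded entries, so smoothness and the latent dimension play no role. *(iii)* The guarantee holds for every fixed choice of the positions.

## 5 Conclusion

Kernel recovery in the additive influence model follows from an entrywise covariance bound and one scalar inequality, with no need for a spectral gap or for kernel approximation theory. We do not claim that the exponent $1/3$ is optimal. The downstream task of learning $g$, which Wu et al. treat in a separate proposition, is outside the scope of this paper.

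## Appendix A: Additional notes on problem definition

**Scale.** Wu et al. use $\mathbb E\,g^2=1$ in their covariance bound, where each row of $\mathbf S$ is taken to have identity second moment. Some such convention is necessary. For the inner product kernel, replacing $(\mathbf z_i,g)$ by $(2\mathbf z_i,g/4)$ multiplies $K$ by four and leaves the data unchanged.

**Boundedness.** By (A.1), (A.3) and the continuity of $\kappa$, there are constants $G$ and $L$ with $|g(\mathbf x_{t,i})|\le G$ and $|K_{i,j}|\le L$.

**Positivity.** It is standard that $K$ is PSD for all three kernels. For the inner product it is a Gram matrix. The Gaussian kernel equals $\mathbb E\big[e^{\mathrm i\langle\mathbf w,\mathbf z\rangle}\,\overline{e^{\mathrm i\langle\mathbf w,\mathbf z'\rangle}}\big]$ with $\mathbf w\sim N(0,2I/\sigma^2)$, so it also gives a Gram matrix. The IMQ kernel is a positive mixture of Gaussian kernels:

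$$(c^2+\|\mathbf z-\mathbf z'\|^2)^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}e^{-sc^2}e^{-s\|\mathbf z-\mathbf z'\|^2}\,ds.$$

## Appendix B: Estimation of $K$

### B.1 Background

**Notation.** Condition on the positions, so that $K$ is fixed. Write

$$M=K/d=\sum_{j\le d}a_ju_ju_j^{\mathrm T},$$

with $a_1\ge\dots\ge a_d\ge0$ and orthonormal $u_j$. Then $\sum_ja_j=\operatorname{tr}M\le L$. Let $B,b_i,v_i$ be as in Algorithm 1, and put $\hat M_\tau=\hat K_\tau/d$.

**Building block.** Let $\|X\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{X^2/s^2}\le2\}$. We use the following textbook facts, in which $C$ and $c_1$ are positive absolute constants.

**Fact B.1** (Vershynin 2018).

*(a) If $|X|\le s$ or $X\sim N(0,s^2)$, then $\|X\|_{\psi_2}\le Cs$. Independent mean-zero variables satisfy $\|\sum_kX_k\|_{\psi_2}^2\le C\sum_k\|X_k\|_{\psi_2}^2$.*

*(b) If $(U_t,V_t)$, $t\le n$, are i.i.d. pairs with $\|U_t\|_{\psi_2},\|V_t\|_{\psi_2}\le R$, then for every $\theta>0$,*

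$$\Pr\Big[\Big|\frac1n\sum_{t\le n}U_tV_t-\mathbb E\,U_1V_1\Big|\ge R^2\theta\Big]\le2e^{-c_1n\min(\theta,\theta^2)}.$$

Part (a) is Example 2.5.8 and Proposition 2.6.1 there. Part (b) is Bernstein's inequality (Corollary 2.8.3) for the centered products, which are sub-exponential by Lemma 2.7.7 and Exercise 2.7.10. It does not require $U_t$ to be independent of $V_t$.

### B.2 Proof for Proposition 4.1

The first step is probabilistic, the second is deterministic, and the third combines them.

**Step 1. $B$ and $M^2$ are close.**

**Lemma B.2.** *Whp, $\|B-M^2\|_F=O(\sqrt{\log d/d})$.*

*Proof.* The terms on the right of (2) are independent and have mean zero. Hence

$$\mathbb E\,\mathbf y_{t,i}\mathbf y_{t,j}=(K^2+\sigma_\xi^2I)_{i,j},$$

and Fact B.1(a) gives $\|\mathbf y_{t,i}\|_{\psi_2}\le R$ with $R^2=O(dL^2G^2+\sigma_\xi^2)=O(d)$.

The rows of $\mathbf Y$ are i.i.d., so Fact B.1(b) applies to each pair $(i,j)$. Take $\theta=\max(1,13/c_1)\sqrt{\log n/n}$, so that $c_1n\min(\theta,\theta^2)\ge13\log n$. Outside an event of probability at most $2d^2n^{-13}\le n^{-10}$, every entry of $\frac1n\mathbf Y^{\mathrm T}\mathbf Y-K^2-\sigma_\xi^2I$ is at most $R^2\theta$ in absolute value. Then

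$$\|B-M^2\|_F\le\frac{dR^2\theta+\sigma_\xi^2\sqrt d}{d^2}=O\Big(\sqrt{\frac{\log n}n}+\frac1{\sqrt d}\Big).$$

Finally, $\log n/n\le\log d/d$ because $n\ge d\ge3$. ∎

**Step 2. The thresholded square root is stable.**

**Lemma B.3.** *For any PSD matrices $M$ and $B$ and any $\tau>0$,*

$$\|\hat M_\tau-M\|_F^2\le\frac{\|B-M^2\|_F^2}{\tau^2}+\sum_{j:\,a_j<2\tau}a_j^2.\tag{4}$$

*Proof.* Let $h(b)=b\cdot\mathbf 1[b\ge\tau]$. Since the $v_i$ and $u_j$ are eigenvectors,

$$\begin{aligned}v_i^{\mathrm T}(\hat M_\tau-M)u_j&=(h(b_i)-a_j)\langle v_i,u_j\rangle,\\ v_i^{\mathrm T}(B-M^2)u_j&=(b_i^2-a_j^2)\langle v_i,u_j\rangle.\end{aligned}\tag{5}$$

We claim that for all $a,b\ge0$,

$$(h(b)-a)^2\le\frac{(b^2-a^2)^2}{\tau^2}+a^2\,\mathbf 1[a<2\tau].\tag{6}$$

There are three cases.

- If $b\ge\tau$, then $|b^2-a^2|=(b+a)|b-a|\ge\tau|h(b)-a|$.
- If $b<\tau$ and $a\ge2\tau$, then $a^2-b^2=(a-b)(a+b)\ge\tau a=\tau|h(b)-a|$.
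- If $b<\tau$ and $a<2\tau$, the left side of (6) equals the last term.

Apply (6) to $(a_j,b_i)$, multiply by $\langle v_i,u_j\rangle^2$, and sum over $i$ and $j$. Both bases are orthonormal, so $\sum_{i,j}(v_i^{\mathrm T}Au_j)^2=\|A\|_F^2$ for every $A$, and $\sum_i\langle v_i,u_j\rangle^2=1$ for every $j$. By (5), the result is (4). ∎

**Step 3. Combining the bounds.** The last sum in (4) is at most $2\tau\sum_ja_j\le2L\tau$. Together with Lemma B.2, this gives (3).

At $\tau=\tau_0$, both terms of (3) equal $\tau_0$. If $\delta^3=\omega(\epsilon^2)$, then $\tau_0^3=\log d/d=O(\epsilon^2)=O(\delta^3)$. Since $\tau_0\le1$, we get $\tau_0\le\tau_0^{4/5}=O(\delta^{4/5})$, which implies (1). This completes the proof of Proposition 4.1. ∎

### B.3 Additional estimators for $K$

Proposition 4.1 already supplies the algorithm whose existence Wu et al. assert. We now show that their particular estimator (their Algorithm 2) is covered as well.

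Set $a_i=b_i=0$ for $i>d$. In our notation, their estimator is

$$\hat K=d\sum_{i\le i^*}b_iv_iv_i^{\mathrm T},\qquad i^*=\max\{i:b_i^2-b_{i+1}^2\ge\delta\},$$

where we take $i^*=0$ if no index qualifies.

**Proposition B.4.** *Under the hypotheses of Proposition 4.1, let $\delta^3=\omega(\epsilon^2)$. Then whp $\frac1{d^2}\|\hat K-K\|_F^2=O(\min(1,\delta)^{9/11})$, with a constant that may depend on $r$. Since $9/11>4/5$, this implies (1).*

*Proof.* We use Weyl's inequality, $|\sigma_k(A)-\sigma_k(A')|\le\|A-A'\|_F$.

*Decay.* Enclose the positions in a fixed cube, and partition it into $m^r$ equal subcubes. Form $K'$ by replacing $\kappa(\mathbf z_i,\mathbf z_j)$ with the value at $\mathbf z_i$ of the Taylor polynomial of $\kappa(\cdot,\mathbf z_j)$ of degree $5r-1$, taken about the center of the subcube containing $\mathbf z_i$. All three kernels are smooth, so each entry changes by $O(m^{-5r})$.

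The rows of $K'$ belonging to one subcube span a space of dimension at most $D$, the number of monomials of degree below $5r$ in $r$ variables. Thus $K'$ has rank at most $Dm^r$, and

$$a_{Dm^r+1}\le\|K-K'\|_F/d=O(m^{-5r}).$$

For $j>D$, choosing the largest $m$ with $Dm^r<j$ gives $a_j=O(j^{-5})$. For $j\le D$, the same bound follows from $a_j\le L$.

*The gap rule is a threshold rule.* Let $\tau^2=b_{i^*+1}^2+\delta$. Then $b_i\ge\tau$ exactly when $i\le i^*$, so $\hat K=\hat K_\tau$. Lemma B.3 is deterministic, so it applies to this data-dependent $\tau$.

Work on the event of Lemma B.2, where $\rho:=\|B-M^2\|_F=O(\epsilon)=O(\delta)$. If $\delta>1$, then (4) is at most $\rho^2+L^2=O(1)$, and we are done. So assume $\delta\le1$.

Every gap after $i^*$ is smaller than $\delta$. Hence, for each integer $k\ge1$,

$$\delta\le\tau^2\le b_{i^*+k}^2+k\delta\le b_k^2+k\delta\le a_k^2+\rho+k\delta=O(k^{-10}+k\delta).$$

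Substituting into (4),

$$\frac1{d^2}\|\hat K-K\|_F^2\le\frac{\rho^2}\delta+4k\tau^2+\sum_{j>k}a_j^2=O(k^2\delta+k^{-9}).$$

Taking $k=\lceil\delta^{-1/11}\rceil$ finishes the proof. ∎
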